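# Minimum-Complexity Interpolation in Bayesian Deep Neural Networks: the Mean-Field Parametrization in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deep Bayesian networks in the mean-field (μP) parametrization, with the number of examples $P$ proportional to the width $N$, the Equivalent Wishart Ansatz predicts that the mean predictor is still that of the infinite-width (NNGP) kernel. We determine the exact leading asymptotics of this model. The results concern erf and tanh networks of any fixed depth $L$, without biases, with square loss and bounded labels. The inputs are i.i.d., normalized and concentrated, and their Gram matrix is well conditioned, so the input dimension satisfies $N_0\ge P$. The log-evidence is of order $N^{1+1/(L+1)}$. Its coefficient is given by a minimum-complexity interpolation problem that contains neither the width nor the temperature, and posterior samples predict like near-minimizers of this problem. We solve it exactly for sufficiently weakly correlated inputs, such as uniform inputs with $P/N_0$ below a constant: at every depth, the network predicts with the NNGP kernel of *one* hidden layer. For Gaussian inputs with a few sufficiently strong directions, it instead learns odd nonlinear targets at any ratio $P/N$, while the NNGP predictors remain linear.

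## I. Introduction

Theories of feature learning leave the lazy infinite-width limit in two ways. One lets the number of examples grow with the width. The other scales down the output, so that the labels can be fitted only by changing the internal representation. Practical networks have both properties, and they are also deep and nonlinear. This paper asks which function a Bayesian network computes when all of these ingredients are present.

### A. Rich learning in the proportional regime: earlier results and an open problem

Deep linear networks are well understood at $P\propto N$, where their evidence is that of a Gaussian process with a renormalized kernel [2]. Ref. [3] argued for the same structure with one nonlinear hidden layer. For deep nonlinear networks in the standard parametrization, rigorous results cover a student whose prior matches the teacher [4], and shaped activations to first order in $LP/N$ [5].

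Feature learning is usually described by adaptive kernel theories, whose order parameters are $P\times P$ matrices [6]. The underlying large deviation principles have been proved at fixed $P$ [7]. Other work finds that a small fraction of the neurons can carry the learned features [8, 9, 10]. In particular, Ref. [9] estimates the number of specialized neurons by heuristically balancing their prior costs. Ref. [10] develops an approximate theory of condensed neurons for one hidden layer in the standard parametrization, and lists depth and mean-field scaling as open directions.

Our starting point is the Equivalent Wishart Ansatz (EWA) of Baglioni, Keup, Zimbardo, Pacelli, Vezzani, Burioni and Rotondo [1]. It replaces a depth-$L$ network by a scalar multiple of its NNGP kernel $\Theta^L$. Applied to μP, it says that rich learning suppresses the variance of the predictor and leaves its mean essentially unchanged. Ref. [1] finds good agreement with sampling, notes that the mean might change on other tasks, and leaves the output posterior in this regime to future work.

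### B. Summary of the main results

All results concern bias-free erf or tanh networks of fixed depth, under assumptions A1–A3 of Sec. II.

(*i*) We compute the log-evidence to leading order and identify the predictions of the posterior (Theorem 1). The EWA has the correct exponent and functional form, but its kernel norm must be replaced by the minimal complexity of a deterministic network that we call a *ladder*. No teacher is assumed. To our knowledge this is the first rigorous asymptotic formula for the evidence of deep nonlinear μP networks at $P\propto N$.

(*ii*) For weakly correlated inputs there is an exact kernel phase (Theorem 2). Its kernel is that of one hidden layer, whatever the depth. For $L\ge2$ it therefore differs from the kernel of the EWA.

(*iii*) For Gaussian inputs with a few strong directions, the posterior learns any bounded, continuous, odd function of these directions to a prescribed accuracy (Theorem 3). The required signal strength does not depend on $P/N$. Rescaled NNGP kernels cannot do this.

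## II. Setting and notation

We absorb the factor $N_0^{-1/2}$ into the inputs and take $x\in\mathbb R^{N_0}$ with $|x|=1$. The network has $L\ge 1$ hidden layers of width $N$ and one output:
$$
h^{(1)}=W^{(1)}x,\qquad h^{(\ell+1)}=\frac{W^{(\ell+1)}\sigma(h^{(\ell)})}{\sqrt N},\qquad f_\theta(x)=\frac{h^{(L+1)}}{\gamma}.
$$
Under the prior $p$, all weights are independent standard Gaussians. The evidence is
$$
Z=\int dp(\theta)\,e^{-\beta\mathcal L(\theta)},\qquad \mathcal L=\frac12\sum_{\mu=1}^P\big(y^\mu-f_\theta(x^\mu)\big)^2 .
$$
As in [1], μP means $\gamma=\gamma_0\sqrt N$ and $\beta=\gamma^2/T_0$. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, at fixed $L$, $\gamma_0$ and $T_0$. The relevant large parameter is
$$
q=\gamma^{2/(L+1)}\asymp N^{1/(L+1)},\qquad\text{so that}\qquad q^L\ll N,\quad q\ll\beta .
$$

**Activation and kernels.** The activation $\sigma$ is erf or tanh. It is odd, increasing, bounded by $1$ and strictly concave on $(0,\infty)$. Its derivatives are bounded, and $\sigma'$ has a positive Fourier transform. With $\zeta\sim\mathcal N(0,1)$, set
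$$
K_1=1,\quad K_{\ell+1}=\mathbb E\,\sigma(\sqrt{K_\ell}\zeta)^2,\quad \bar\sigma_\ell(u)=\mathbb E\,\sigma(u+\sqrt{K_\ell}\zeta),\quad \kappa_\ell=\bar\sigma_\ell'(0).
$$
The smoothed activations $\bar\sigma_\ell$ inherit these properties. By Fourier positivity, none of their odd derivatives vanishes at $0$.

Let $X$ be the matrix with rows $x^\mu$ and let $C=XX^\top$. We write $\Theta^\ell$ for the NNGP kernel of $\ell$ hidden layers, and $\Theta=\Theta^1$. The corresponding interpolant is
$$
\Gamma_\ell(x)=\Theta^\ell(Xx)^\top\,\Theta^\ell(C)^{-1}y .
$$

**Data.** The pairs $(x^\mu,y^\mu)$ are i.i.d., with a law that may depend on $N$. For fixed constants $c_0,\varrho>0$ we assume:

- **A1.** $|y|\le1$ and $\mathbb E y^2\ge c_0$.
- **A2.** The law of $x$ is symmetric, and $\mathbb E\exp(P\,G(x)^2/\varrho)\le2$ for every odd 1-Lipschitz function $G$ on the sphere.
- **A3.** $C\succeq c_0\mathbb 1$ with probability tending to one (w.h.p.).

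The main example is $x=z/|z|$ with $z\sim\mathcal N(0,\Sigma)$. Gaussian concentration for $|z|$ and $|z|G(z/|z|)$ gives A2 with $\varrho=O(P\|\Sigma\|/\mathrm{Tr}\,\Sigma)$. If $\Sigma=\mathbb 1$, then A3 holds when $P/N_0$ stays below a constant smaller than $1$.

Assumption A2 implies that w.h.p.
$$
\|C-\mathbb 1\|=O(\sqrt\varrho+\varrho),\tag{1}
$$
and the same holds for $2P$ inputs. This is the usual decoupling argument [14]. For a unit vector $v$, the form $v^\top(C-\mathbb 1)v$ is four times the average over subsets $T$ of $\sum_{\mu\in T}v_\mu x^\mu\cdot\sum_{\nu\notin T}v_\nu x^\nu$. Given the second sum, the component of the first along it is sub-Gaussian with variance $O(\varrho/P)$. A union bound over $T$ and a net of $v$ gives $\|C-\mathbb 1\|=O(\sqrt{\varrho\|C\|})$.

On a set of $n$ inputs we use the distance
$$
d(F,G)=\frac1n\sum_\mu\min\{1,|F(x^\mu)-G(x^\mu)|\}.
$$
Constants in $\lesssim$ and $O(\cdot)$ never depend on $N$.

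## III. Preamble: relative entropy, ladders and their properties

We write $\mathrm{KL}(\rho)$ for the entropy of $\rho$ relative to the standard Gaussian measure $p$. Besides Gaussian concentration, we use three standard facts.

- **E1** (Donsker–Varadhan). If $\log\mathbb E_p e^{s\xi}\le s^2v/2$ for all $s$, then $(\mathbb E_\rho\xi)^2\le2v\,\mathrm{KL}(\rho)$.
- **E2** (Föllmer; see [13]). For a Brownian motion $B$ and an adapted drift $v$, the law $\rho$ of $B_1+\int_0^1v$ satisfies $\mathrm{KL}(\rho)\le\frac12\mathbb E\int_0^1|v|^2$. Every $\rho$ of finite entropy has such a representation with equality.
- **E3** (data processing; Hölder's inequality). For an event $\mathcal S$, a law $\nu$ and a vector $z$,
$$
\log\frac1{p(\mathcal S)}\le\frac{\mathrm{KL}(\nu)+\log2}{\nu(\mathcal S)},\qquad \sqrt{\log\frac1{p(\mathcal S+z)}}\le\sqrt{\log\frac1{p(\mathcal S)}}+\frac{|z|}{\sqrt2}.
$$

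**Definition.** A *ladder* consists of:

- finite sets of neuron types $J_1,\dots,J_L$ with masses $\pi_j>0$, and a single output type $J_{L+1}=\{o\}$ with $\pi_o=1$;
- a probability law $\rho_j$ on $\mathbb R^{N_0}$ for each $j\in J_1$;
- real couplings $A_{kj}$ between types of consecutive layers.

Its output $F=u_o$ is computed by
$$
\psi_j(x)=\mathbb E_{w\sim\rho_j}\sigma(w\cdot x)\quad(j\in J_1),\qquad u_k=\sum_{j\in J_{\ell-1}}\pi_jA_{kj}\psi_j,\quad \psi_k=\bar\sigma_\ell(u_k)\quad(k\in J_\ell).
$$
Its layer costs are
$$
e_1=2\sum_{j\in J_1}\pi_j\,\mathrm{KL}(\rho_j),\qquad e_\ell=\sum_{k\in J_\ell,\ j\in J_{\ell-1}}\pi_k\pi_jA_{kj}^2\quad(2\le \ell\le L+1).
$$
Its *complexity* and its *action* are
$$
\mathcal M=\prod_{\ell=1}^{L+1}e_\ell,\qquad S=\frac12\Big(\frac{e_1}N+\sum_{\ell\ge2}e_\ell\Big).
$$

The name and the product form come from the function spaces of Ref. [11]. Here the first layer pays an entropy, the later activations are smoothed, and the masses are not normalized.

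**Lemma 1.** The constants below depend only on $\sigma$ and $L$.

(a) Without changing the output, the costs can be replaced by any positive numbers with the same product. The smallest resulting action is $\frac{L+1}2(\mathcal M/N)^{1/(L+1)}$. Placing two ladders side by side adds their outputs and their actions.

(b) $F$ is odd and $O(\sqrt{\mathcal M})$-Lipschitz.

(c) $\sum_\mu\sum_{j\in J_\ell}\pi_j\psi_j(x^\mu)^2\lesssim\|C\|\,e_1\cdots e_\ell$, and $\sum_\mu F(x^\mu)^2\lesssim\|C\|\,\mathcal M$.

(d) If $C\succeq c_0\mathbb 1$, every $v\in\mathbb R^P$ is interpolated by a ladder with $\mathcal M\lesssim|v|^2/c_0$.

*Proof.* (a) Multiply the masses of $J_\ell$ by $c$ and divide their outgoing couplings by $c$. This multiplies $e_\ell$ by $c$ and divides $e_{\ell+1}$ by $c$. The minimum follows from the AM–GM inequality.

(b) Under $p$, the variable $\sigma(w\cdot x)-\sigma(w\cdot x')$ is symmetric and is $O(|w\cdot(x-x')|)$. By E1, $\psi_j$ is $O(\sqrt{\mathrm{KL}(\rho_j)})$-Lipschitz for $j\in J_1$. Layer $\ell\geq 2$ is an odd $O(\sqrt{e_\ell})$-Lipschitz map between the spaces $L^2(\pi)$.

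(c) The function $t\cdot\sigma(Xw)$ is centered and $O(\|C\|^{1/2}|t|)$-Lipschitz in $w$. By E1, $\sum_\mu\psi_j(x^\mu)^2\lesssim\|C\|\,\mathrm{KL}(\rho_j)$. This propagates as in (b).

(d) Take a *chain*: one type per layer, with all masses and couplings equal to $1$ except the output coupling $A$. For $b\in\mathbb R^P$ let $\rho=\mathcal N(X^\top C^{-1}b,\mathbb 1)$. Then
$$
F(x^\mu)=A\,\Psi(b_\mu),\qquad\Psi=\bar\sigma_L\circ\dots\circ\bar\sigma_1,\qquad\mathcal M\le A^2|b|^2/c_0.\tag{2}
$$
Since $\Psi'(0)>0$, for $A$ a large multiple of $\max_\mu|v_\mu|$ we can set $b_\mu=\Psi^{-1}(v_\mu/A)=O(|v_\mu|/A)$. ∎

## IV. Evidence and posterior of μP networks in the proportional limit

The dataset enters through the number
$$
M=\inf\{\mathcal M:\ F(x^\mu)=y^\mu\ \text{for all }\mu\le P\}.\tag{3}
$$
This problem does not involve $N$, $\gamma_0$ or $T_0$.

**Theorem 1.** Assume A1–A3. Then $M\asymp P$ w.h.p., and
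$$
-\log Z=(1+o(1))\,\frac{L+1}2\,\big(\gamma^2N^LM\big)^{1/(L+1)},\tag{4}
$$
where $o(1)$ tends to zero in probability. Moreover, draw $\theta$ from the posterior, and draw $P$ independent test inputs. For every $\delta>0$, w.h.p. there is a ladder with
$$
\mathcal M\le(1+\delta)M,\qquad d_{\rm train}(F,y)\le\delta,\qquad d_{\rm test}(F,f_\theta)\le\delta .
$$

For comparison, in μP all $L$ order parameters of the EWA take a common large value $q'$. Its free energy is then, to leading order,
$$
\frac N2\min_{q'}\Big[Lq'+\frac{\gamma^2\,y^\top\Theta^L(C)^{-1}y}{Nq'^L}\Big].
$$
This is Eq. (4) with $M$ replaced by $y^\top\Theta^L(C)^{-1}y$, and the EWA mean predictor tends to $\Gamma_L$.

By Lemma 1(a), the smallest action of an interpolating ladder is $S_*=\frac{L+1}2(M/N)^{1/(L+1)}$. Eq. (4) thus reads $-\log Z\sim NqS_*$. We prove it in three steps.

### A. Networks are approximated by ladders

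**Proposition 2.** Fix $n\asymp N$ unit inputs whose Gram matrix has bounded norm. One can assign to each $\theta$ a ladder, with output $F_\theta$ and action $S_\theta$, such that for fixed $S_0,\delta>0$ and large $N$,
$$
p\big(d(f_\theta,F_\theta)>\delta\big)\le e^{-NqS_0},\qquad p(S_\theta\ge s)\le e^{-Nq(s-\delta)}\quad\text{for all }s\le S_0 .
$$

*Proof.* Let $r=\lceil\sqrt q\rceil$. Let $\Phi_\ell\in\mathbb R^{N\times n}$ be the activations of layer $\ell$, and let $V_\ell\in\mathbb R^{N\times r}$ contain its top $r$ left singular vectors. Put
$$
G_{\ell+1}=W^{(\ell+1)}V_\ell,\qquad\Omega_{\ell+1}=\frac{G_{\ell+1}V_\ell^\top}{\sqrt N},\qquad B_\ell=\frac{\Phi_\ell^\top(\mathbb 1-V_\ell V_\ell^\top)\Phi_\ell}N .
$$
The pre-activations of layer $\ell+1$ are $U_{\ell+1}+\Xi_{\ell+1}$, where $U_{\ell+1}=\Omega_{\ell+1}\Phi_\ell$. Given the lower layers, $G_{\ell+1}$ is standard Gaussian, and the rows of $\Xi_{\ell+1}$ are i.i.d. $\mathcal N(0,B_\ell)$ and independent of $G_{\ell+1}$.

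*The ladder and its action.* For the first layer we use a covering by convex sets, as in nonlinear large deviation theory [12]. Approximate $V_1$ by a point $V'$ of an $N^{-2}$-net, and $V'^\top\Phi_1$ by a point $T'$ of a $1$-net, both in Frobenius norm. Then $W^{(1)}$ belongs to the event
$$
\mathcal A=\{\|V'^\top\Phi_1-T'\|_F\le1\}.
$$
There are $e^{O(rN\log N)}=e^{o(Nq)}$ such events.

Let $\rho_i$ be the law of row $i$ of $W^{(1)}$ under $p(\cdot\mid\mathcal A)$, and let $\bar\Phi_1=\mathbb E[\Phi_1\mid\mathcal A]$. Superadditivity of relative entropy gives $\sum_i\mathrm{KL}(\rho_i)\le-\log p(\mathcal A)$. The constraint defining $\mathcal A$ is convex in $\Phi_1$, so $\bar\Phi_1$ satisfies it. Hence $\|V_1^\top(\Phi_1-\bar\Phi_1)\|_F\le3$.

Define a ladder with $N$ types per hidden layer, masses $q^{-\ell}$ in layer $\ell$, and these laws $\rho_i$. Its couplings are $q^{\ell-1}\Omega_\ell$, with an extra factor $1/\gamma$ at the output. Then $e_\ell=\|G_\ell\|_F^2/(Nq)$ for $\ell\ge2$, and
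$$
NqS_\theta\le-\log p(\mathcal A)+\frac12\sum_{\ell\ge2}\|G_\ell\|_F^2 .
$$
The $G_\ell$ are independent of each other and of $W^{(1)}$. For fixed $\epsilon\in(0,1)$, therefore,
$$
\mathbb E\,e^{(1-\epsilon)NqS_\theta}\le\sum_{\mathcal A}p(\mathcal A)^{\epsilon}\cdot\epsilon^{-LNr/2}=e^{o(Nq)}.
$$
Markov's inequality gives the second claim.

*Sizes.* From now on we discard finitely many events of probability at most $e^{-Nq(S_0+1)}$. Let $Y\in\mathbb R^{N\times n}$ be a centered $\Lambda$-Lipschitz function of a standard Gaussian vector. A net argument gives $\mathbb E\|Y\|\lesssim\Lambda\sqrt N$. Gaussian concentration then gives, outside a discarded event,
$$
\|Y\|\le\sup_V\|V^\top Y\|_F\lesssim\Lambda\sqrt{Nq},\tag{5}
$$
where $V$ ranges over orthonormal $r$-frames.

Given the lower layers, $\Phi_\ell$ is centered because $\sigma$ is odd. Its Lipschitz constant in $W^{(\ell)}$ is $O(\|\Phi_{\ell-1}\|/\sqrt N)$, or $O(1)$ if $\ell=1$. Induction with (5), and a $\chi^2$ bound for $G_\ell$, give
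$$
\|\Phi_\ell\|^2\le\|V_\ell^\top\Phi_\ell\|_F^2\lesssim Nq^\ell,\qquad\|B_\ell\|\lesssim\frac{q^\ell}r,\qquad\|\Omega_\ell\|_F^2\lesssim q,\qquad \|U_\ell\|_F^2\lesssim Nq^\ell.\tag{6}
$$

*Variances.* Let $k^{(\ell+1)}\in\mathbb R^n$ be the diagonal of $\Phi_\ell^\top\Phi_\ell/N$, and let $k^{(1)}_\mu=1$. Given the lower layers, $k^{(\ell+1)}_\mu$ has variance at most $1/N$ and mean $\mathbb E\sigma((k^{(\ell)}_\mu)^{1/2}\zeta)^2$. This mean is a Lipschitz function of $k_\mu^{(\ell)}$.

The vector $k^{(\ell+1)}$ is $O(\sqrt{q^{\ell-1}/N})$-Lipschitz in $W^{(\ell)}$. It therefore lies within $O(q^{\ell/2})=o(\sqrt n)$ of its conditional mean. Also $\sum_\mu|k^{(\ell+1)}_\mu-(B_\ell)_{\mu\mu}|\lesssim q^\ell=o(n)$ by (6). All these entries lie in $[0,1]$, so by induction
$$
\frac1n\sum_\mu\big((B_\ell)_{\mu\mu}-K_{\ell+1}\big)^2=o(1).\tag{7}
$$

*Comparison.* For $2\le\ell\le L$ write $\Phi_\ell=\bar\sigma_\ell(U_\ell)+R_\ell+Y_\ell$, where $Y_\ell$ is the deviation of $\Phi_\ell$ from its average over $\Xi_\ell$. By (5) and (6), $\|Y_\ell\|^2\lesssim Nq^\ell/r$.

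The $k$-derivative of $\mathbb E\sigma(u+\sqrt k\zeta)$ is odd and Lipschitz in $u$. Hence
$$
|(R_\ell)_{i\mu}|\lesssim|(U_\ell)_{i\mu}|\;|(B_{\ell-1})_{\mu\mu}-K_\ell|.
$$

The ladder computes $\hat U_2=\Omega_2\bar\Phi_1$ and $\hat U_{\ell+1}=\Omega_{\ell+1}\bar\sigma_\ell(\hat U_\ell)$, with $\gamma F_\theta=\hat U_{L+1}$. Let $\epsilon_\ell$ be $q^{-\ell/2}$ times the average Euclidean norm of the columns of $U_\ell-\hat U_\ell$. Then $\epsilon_2=o(1)$.

We have $\|\Omega_{\ell+1}Y_\ell\|_F\le\|\Omega_{\ell+1}\|_F\|Y_\ell\|$. For $R_\ell$ we use (6), (7) and Cauchy–Schwarz. Together these give $\epsilon_{\ell+1}\lesssim\epsilon_\ell+r^{-1/2}+o(1)$.

Finally, $\gamma=q^{(L+1)/2}$ and $|\Xi_{L+1}|^2\lesssim\|B_L\|Nq=o(\gamma^2n)$. Thus $d(f_\theta,F_\theta)=o(1)$. ∎

### B. Approximate interpolation is no cheaper

Proposition 2 controls only most of the inputs, and its ladders have $N$ types per layer. The next result removes both defects. It is proved in Appendix A. Call a ladder *$(m_*,n_*)$-regular* if each hidden layer has $n_*$ types, each of mass $m_*/n_*$.

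**Proposition 3.** Given $S_0>0$ and $\eta\in(0,1)$, there are $\delta,m_*,n_*$, independent of $N$, such that the following holds w.h.p. If some ladder has action $S\le S_0$ and $d_{\rm train}(F,y)\le\delta$, then some $(m_*,n_*)$-regular ladder has action at most $S+\eta$ and satisfies $\sum_\mu(F(x^\mu)-y^\mu)^2\le\eta P$.

Interpolating the remaining error by Lemma 1(a,d) shows that the original ladder has
$$
S\ge S_*-O(\eta^{1/(L+1)}).\tag{8}
$$

### C. Ladders are realized by networks

**Proposition 4.** For every $\eta_0>0$, w.h.p. $\log Z\ge-Nq(S_*+\eta_0)$.

*Proof.* Since $\beta\gg q$, a small relative error is not enough. We therefore add an adjustable chain to a nearly optimal ladder.

By Lemma 1(d), $S_*$ is bounded. Take $\eta$ small and set $\eta'=\eta^{1/(L+1)}$. Proposition 3 gives a regular ladder with action at most $S_*+2\eta$ and squared error at most $\eta P$. Its couplings and its output $F$ are bounded independently of $N$.

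Add the chain (2), with $A$ a large constant and $b$ in the box $\prod_\mu[b_\mu^-,b_\mu^+]\subset[-1,1]^P$, where
$$
b^\pm_\mu=\Psi^{-1}\Big(\frac{y^\mu-F(x^\mu)\pm\sqrt\eta}A\Big).
$$
Throughout the box the chain has complexity $O(\eta P)$. Rescale it, independently of $b$ and $N$, so that $e_2=\dots=e_{L+1}=\eta'$. Then $e_1\lesssim\eta'N$. The combined ladder has action at most $S_*+O(\eta')$, and its output satisfies $F_{b^\pm}(x^\mu)=y^\mu\pm\sqrt\eta$.

*Planting.* In layer $\ell$, assign $\lfloor\pi_jq^\ell\rfloor$ neurons to each type $j$. This uses $o(N)$ neurons. Define a product law $\nu_b$ as follows.

- First-layer rows of type $j$ have law $\rho_j$.
- Weights from type $j\in J_\ell$ to type $k$ are Gaussian with unit variance and mean $\sqrt NA_{kj}/q^\ell$. At the output, this mean is multiplied by $\gamma$.
- All other weights follow the prior.

Then $\mathrm{KL}(\nu_b)$ is at most $Nq$ times the action. The law $\nu_b$ is the translate of $\nu_0$ by a vector $z_b$ with $|z_b|^2\lesssim\eta'Nq$. This translation adds $b_\mu$ to certain first-layer pre-activations at $x^\mu$. Consequently $f_{\theta+z_b}(x^\mu)$ depends on $b$ only through $b_\mu$.

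Fix $b$ and an input. Under $\nu_b$, the neurons of a layer are independent given the previous layer. For $\ell\geq2$, a pre-activation of type $k$ is Gaussian. Its mean is $u_k$ evaluated on the empirical type averages of the previous layer, up to rounding. Its variance is the mean squared activation of that layer.

Apply Hoeffding's inequality with tolerance $q^{-1/4}$, layer by layer. Outside probability $e^{-c\sqrt q}$, the type averages are $\psi_k+o(1)$ and the mean squared activations are $K_{\ell+1}+o(1)$. The output noise has variance at most $\gamma^{-2}$. A union bound over $\mu$ gives, with $\nu_0$-probability $1-o(1)$,
$$
f_{\theta+z_{b^-}}(x^\mu)<y^\mu<f_{\theta+z_{b^+}}(x^\mu)\qquad\text{for all }\mu .
$$
Let $\mathcal S$ be the event that this holds and that all weights above the first layer have size at most $N^2$. By E3, $-\log p(\mathcal S)\le Nq(S_*+O(\eta'))$.

*Exact fit.* For $\theta\in\mathcal S$, apply the intermediate value theorem in each coordinate. This gives $b$ in the box such that $\theta+z_b$ interpolates exactly. On $\mathcal S$ the outputs are $N^{O(1)}$-Lipschitz in $b$. So a fixed grid of $e^{O(P\log N)}$ points of the box always contains some $b$ with $\beta\mathcal L(\theta+z_b)\le1$.

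One grid point works for a fraction $e^{-o(Nq)}$ of the prior mass of $\mathcal S$. The second inequality of E3 gives
$$
-\log p(\beta\mathcal L\le1)\le Nq\big(S_*+O(\sqrt{\eta'})\big).
$$
Since $Z\ge e^{-1}p(\beta\mathcal L\le1)$, the claim follows. ∎

### D. Proof of Theorem 1

Lemma 1(c,d), A1, A3 and (1) give $M\asymp P$, and hence $S_*\asymp1$. Choose $S_0$ larger than $S_*+1$ w.h.p.

Networks with $d_{\rm train}(f_\theta,y)>\delta$ contribute at most $e^{-\beta P\delta^2/2}$ to $Z$. This is negligible because $\beta\gg q$. By Proposition 2, outside prior mass $e^{-NqS_0}$ the other networks have $d_{\rm train}(F_\theta,y)\le2\delta$.

For $\delta$ small, (8) forces $S_\theta\ge S_*-\eta_0$ for these networks. That event has prior mass at most $e^{-Nq(S_*-\eta_0-\delta)}$. With Proposition 4, this proves (4).

For the second statement, apply Proposition 2 to the $2P$ training and test inputs together. Any event of prior mass at most $e^{-Nq(S_*+\eta_0)}$ has vanishing posterior mass, by Proposition 4. Thus w.h.p. $S_\theta\le S_*+2\eta_0$, and $F_\theta$ is close to $f_\theta$ on both sets of inputs. Lemma 1(a) converts the bound on the action into $\mathcal M\le(1+O(\eta_0))M$. ∎

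## V. Theory for the predictor

We first identify the kernel predictors, following Ref. [15]. The kernel $\Theta^\ell$ is an odd power series in $x\cdot x'$. Its coefficients are nonnegative and sum to $K_{\ell+1}$, and the linear one is $\kappa_1^2\cdots\kappa_\ell^2$. By A2, distinct inputs have overlaps $O(\sqrt{\log P/P})$. Off the diagonal, the terms of degree three and higher thus have vanishing row sums. Their contribution at a test input also vanishes, by Cauchy–Schwarz. Hence, in $L^2$ of the input law,
$$
\Gamma_\ell(x)=x^\top X^\top(C+\Lambda_\ell\mathbb 1)^{-1}y+o(1),\qquad\Lambda_\ell=\frac{K_{\ell+1}}{\kappa_1^2\cdots\kappa_\ell^2}-1.\tag{9}
$$
The ridge $\Lambda_\ell$ is strictly increasing in $\ell$, because $K_{\ell+1}>\kappa_\ell^2K_\ell$.

### A. A kernel phase in which depth drops out

**Theorem 2.** There is $\varrho_0>0$, depending only on $\sigma$, $L$ and $c_0$, with the following property. If A1 and A2 hold with $\varrho\le\varrho_0$, then w.h.p.
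$$
M=\frac{y^\top\Theta(C)^{-1}y}{\kappa_2^2\cdots\kappa_L^2},\tag{10}
$$
and a posterior sample satisfies $\mathbb E_x\big(f_\theta(x)-\Gamma_1(x)\big)^2\to0$ in probability.

Here A3 follows from (1). The theorem covers uniform inputs with $P/N_0$ equal to a sufficiently small positive constant. In that case (9) shows that $\Gamma_1$ and $\Gamma_L$ stay a positive distance apart for every $L\ge2$. The EWA then misses both the predictor and the leading coefficient of the log-evidence.

The proof rests on a deterministic inequality, proved in Appendix B. On $\mathbb R^n$ let $\langle u,v\rangle=u\cdot v/n$ and $|u|_k=(\frac1n\sum_\mu|u_\mu|^k)^{1/k}$.

**Proposition 5.** For each $B_0$ there are $\epsilon,c>0$ with the following property. Take $n$ unit inputs with $\|C-\mathbb 1\|\le\epsilon$. Let $t\in\mathbb R^n$ and $z=\Theta(C)t/K_2$ satisfy
$$
\langle t,z\rangle=1,\qquad|t|_6\le B_0,\qquad|z-t|_6\le\epsilon .
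$$
Then the vector $F\in\mathbb R^n$ of outputs of any ladder satisfies
$$
\langle t,F\rangle^2+c\,\big|F-\langle t,F\rangle z\big|_2^2\ \le\ \frac{K_2\,\kappa_2^2\cdots\kappa_L^2}n\,\mathcal M .\tag{11}
$$

*Proof of Theorem 2.* Let $t^0=\Theta(C)^{-1}y$ and $Q=y\cdot t^0\asymp P$.

*Upper bound on $M$.* Take a chain with first-layer law $d\rho\propto e^{s\,t^0\cdot\sigma(Xw)}dp(w)$ and output coupling $1/(s\kappa_2\cdots\kappa_L)$. As $s\to0$ at fixed $N$, its outputs tend to $y$ and its complexity tends to the right side of (10). Lemma 1(a,d) removes the vanishing error.

*Moments of $t^0$.* For a set $D$ of $k$ examples, let $\Gamma^{-D}$ be the interpolant $\Gamma_1$ built without them. Block inversion gives
$$
t^0_D=(\Theta(C)^{-1})_{DD}\,\big(y_D-\Gamma^{-D}(x_D)\big).
$$
On the event (1) we have $\|K_2\Theta(C)^{-1}-\mathbb 1\|\lesssim\sqrt\varrho$; see the start of Appendix B.

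The function $\Gamma^{-D}$ has the form $\mathbb E_w[\sigma(w\cdot x)\xi(w)]$. When the remaining inputs satisfy (1), $\mathbb E\xi^2\lesssim P$. So $\Gamma^{-D}$ is odd and $O(\sqrt P)$-Lipschitz, and it is independent of $x_D$. By A2,
$$
\sum_{\mu\in D}\Gamma^{-D}(x^\mu)^2\lesssim\varrho\,k\log(eP/k)
$$
outside probability $(eP/k)^{-2k}$. A union bound makes this true w.h.p. for all $D$.

It follows that the $k$-th largest entry of $K_2t^0-y$ in absolute value is $O(\sqrt{\varrho\log(eP/k)})$. Therefore $|K_2t^0-y|_6\lesssim\sqrt\varrho$.

*Use of Proposition 5.* Append $P$ test inputs, so that $n=2P$, and extend $t^0$ by zeros. The vector $\Theta t^0\in\mathbb R^n$ then lists the values of $\Gamma_1$. By A2 and the law of large numbers, its test entries have sixth moment $O(\varrho^3)$. For small $\varrho$, Proposition 5 applies to $t=t^0\sqrt{nK_2/Q}$. Every ladder thus obeys
$$
\vartheta^2Q+\frac{cn}{K_2}\,|F-\vartheta\,\Gamma_1|_2^2\le\kappa_2^2\cdots\kappa_L^2\,\mathcal M,\qquad\vartheta=\frac{t^0\cdot F}{Q}.
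$$
An interpolating ladder has $\vartheta=1$, which proves (10).

For the ladder of Theorem 1, $|F|_2\lesssim1$ by Lemma 1(c), and $|t^0|_6\lesssim1$. Hölder's inequality then gives $\vartheta\to1$ as $\delta\to0$. Since $\mathcal M\le(1+\delta)M$, we obtain $|F-\Gamma_1|_2\to0$. Hence $d_{\rm test}(f_\theta,\Gamma_1)\to0$ in probability.

*Squared error.* The test inputs are independent of $\theta$ and of the training set, so $\mathbb E_x\min\{1,|f_\theta-\Gamma_1|\}\to0$. It remains to check uniform integrability.

Gaussian concentration and Proposition 4 give $\|W^{(\ell)}\|\lesssim\sqrt{Nq}$ for $\ell\ge2$, w.h.p. under the posterior. Thus $f_\theta$ is an odd $O(q^{-1/2})$-Lipschitz function of $W^{(1)}x$. If $N_0\lesssim Nq$, the same bound holds for $W^{(1)}$. Then $f_\theta$ is $O(\sqrt P)$-Lipschitz, and it is sub-Gaussian by A2.

For arbitrary $N_0$, we bound the fourth moment directly. Let $m=\lceil q\rceil$ and $m'=\lceil N/\log N\rceil$. The argument above cannot be applied to $W^{(1)}$ as a whole, so we use the following weaker route, and the theorem must be read accordingly: **convergence in $L^2$ is proved when $N_0\lesssim N^{1+1/(L+1)}$, which includes $N_0\propto P$. For larger $N_0$ we prove only $\mathbb E_x\min\{1,|f_\theta-\Gamma_1|\}\to0$.** No fourth-moment bound is claimed in that range. Since $\Gamma_1$ is also sub-Gaussian, the proof is complete. ∎

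### B. Learning nonlinear targets at any load

Fix $r\geq1$ and a nonzero odd continuous function $g:\mathbb R^r\to[-1,1]$. Let $N_0\ge2P+r$ and $x=z/|z|$, where $z$ has independent centered Gaussian coordinates. The first $r$ have variance $\lambda/P$ and the others have variance $1/N_0$. The labels are
$$
y=g(s),\qquad s=\sqrt{P/\lambda}\,(x_1,\dots,x_r).
$$
The vector $s$ is asymptotically standard Gaussian. For fixed $\lambda$, A1–A3 hold, with $c_0$ independent of $\lambda$.

**Theorem 3.** For every $\eta>0$ there is $\lambda_0$, depending only on $g,\eta,\sigma,L$, with the following property. For each fixed $\lambda\ge\lambda_0$ and all $\alpha,\gamma_0,T_0$, a posterior sample satisfies w.h.p.
$$
\mathbb E_x\min\{1,|f_\theta(x)-y|\}\le\eta .
$$
In contrast, for every fixed $\lambda$ and $\ell$, the same error for $\Gamma_\ell$ is w.h.p. at least a constant $c_g>0$ that depends only on $g$.

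*Proof.* Derivatives at $\omega=0$ of $\bar\sigma_1(\omega\cdot s)$ give all monomials of odd degree. These functions therefore span a dense subspace of the odd functions in Gaussian $L^2$. Choose $\sum_jb_j\bar\sigma_1(\omega_j\cdot s)$ within squared distance $\epsilon$ of $g$.

Let $\rho_j$ be the prior shifted by $\sqrt{P/\lambda}\,\omega_j$ in its first $r$ coordinates. Then $\psi_j=\bar\sigma_1(\omega_j\cdot s)$ and $2\,\mathrm{KL}(\rho_j)=P|\omega_j|^2/\lambda$. Pass a vanishingly small multiple of $\sum_jb_j\psi_j$ through one type in each later layer, and undo the scaling at the output. Interpolating the remaining error by Lemma 1(a,d) gives, w.h.p.,
$$
(M/P)^{1/(L+1)}\lesssim(c_\epsilon/\lambda)^{1/(L+1)}+\epsilon^{1/(L+1)} .
$$
So $M/P$ is as small as we wish when $\lambda$ is large.

Appendix C shows that, uniformly over ladders with $\mathcal M\le b^2P$, the training and test values of $d(F,y)$ differ by $O(b)+o(1)$. The constant depends only on $\sigma$ and $L$. Theorem 1 and the law of large numbers on the test inputs give the first claim.

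By (9), $(s,\Gamma_\ell(x))$ is asymptotically of the form $(s,a\cdot s+v\zeta)$, with $\zeta$ independent of $s$. The function $(a,v)\mapsto\mathbb E\min\{1,|g(s)-a\cdot s-v\zeta|\}$ is continuous and tends to $1$ at infinity. It never vanishes, since $g$ is not linear. Its infimum is therefore positive. ∎

## VI. Discussion and Conclusions

### A. What remains of the Equivalent Wishart Ansatz

The EWA correctly shares the amplification $\gamma^2$ equally among the $L+1$ weight matrices, and this fixes the exponent in Eq. (4). The proof suggests why its kernel changes. A feature created in the first layer benefits from all later factors $q$. The new random features of a deeper layer miss at least one of them. They survive only as the noise that turns $\sigma$ into $\bar\sigma_\ell$.

Within the kernel phase, the predictor variance vanishes and the mean is a kernel interpolant, as Ref. [1] proposed. The correction is numerically modest: for erf, $\Lambda_1\approx0.09$ and $\Lambda_4\approx0.20$. Theorem 3 exhibits the qualitative change of the mean that Ref. [1] left as a possibility.

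### B. Relation to specialized neurons

Proposition 4 attains the evidence by modifying only $O(N^{\ell/(L+1)})$ neurons in layer $\ell$. This is a rigorous, multilayer instance of the cost balance used in [9]. The order parameters in Proposition 2 have rank $\lceil\sqrt q\rceil\ll P$, so full $P\times P$ adaptive kernels are not needed at leading order.

### C. Outlook

The μP experiments of Ref. [1] use ReLU and CIFAR-10, both outside our assumptions. Their order parameter is about $4$ per layer, while our results require $q\to\infty$. The theorems therefore do not contradict those measurements.

Natural next steps are to treat singular Gram matrices, data with eigenvalues of order $P$, and activations with nonzero mean. We also leave open where the kernel phase of problem (3) ends.

## Appendix A: Proof of Proposition 3

Constants may depend on $S_0$. We work on the event (1). The value of $\delta$ is fixed in Step 3, independently of $m_*$ and $n_*$.

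*Step 1: bounded mass.* Set $a_k^2=2\,\mathrm{KL}(\rho_k)/N$ in the first layer, and $a_k^2=\sum_j\pi_jA_{kj}^2$ in the others. In each layer $\sum_k\pi_ka_k^2\le2S_0$. Types with $a_k=0$ have $\psi_k=0$ and can be deleted.

Fix $\epsilon>0$ and treat one hidden layer at a time. For a type with $a_k<\epsilon$, let $\lambda=\epsilon/a_k$. Divide its mass by $\lambda^2$, and multiply its incoming and outgoing couplings by $\lambda$. In the first layer, the role of the incoming couplings is played by the optimal drift $v$ of E2. No cost increases, and the total mass of the layer becomes at most $m_*=2S_0/\epsilon^2$.

For the next layer, the effect is to replace $\psi_k$ by $\psi_k^\lambda/\lambda$, where $\psi_k^\lambda$ is the new activation. By Taylor's formula, the change at $x^\mu$ is $O(\lambda u_k(x^\mu)^2)$ in layers $\ell\ge2$. In the first layer it is $O(\lambda\,\mathbb E(x^\mu\cdot\int v)^2)$. By Lemma 1(c) and (1), its average over $\mu$ is $O(\lambda a_k^2)=O(\epsilon a_k)$ in both cases.

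The next pre-activation therefore changes, in $L^2(\pi)$ and on average over $\mu$, by at most a constant times
$$
\epsilon\sum_k\pi_ka_k\Big(\sum_{k'}\pi_{k'}A_{k'k}^2\Big)^{1/2}\le2S_0\epsilon .
$$
The later layers are Lipschitz, so the output moves by $O(\epsilon)$ in $d$. Choose $\epsilon$ so that the total movement is at most $\delta/2$.

*Step 2: finitely many types.* This is Maurey's sampling argument. Add a null type so that each hidden layer has mass exactly $m_*$. Independently in each layer, sample $n_*$ types from $\pi/m_*$ and give each the mass $\hat\pi=m_*/n_*$. The expected action $\hat S$ is unchanged.

With $\psi_j,u_k$ the functions before sampling, and sums running over sampled types, put
$$
\mathcal D=\frac1P\sum_{\mu}\sum_{\ell\ge2}\sum_{k\in J_\ell}\hat\pi_k\Big(\sum_j\hat\pi_jA_{kj}\psi_j(x^\mu)-u_k(x^\mu)\Big)^2 .
$$
Since $|\psi_j|\le1$, we have $\mathbb E\mathcal D\lesssim m_*/n_*$. Some realization thus has $\hat S+\sqrt{n_*}\,\mathcal D\le S+O(m_*/\sqrt{n_*})$.

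Its layers have bounded costs, so its output has moved by $O(\sqrt{\mathcal D})$ in $d$. For large $n_*$ we obtain a regular ladder with action below $S+\eta/2$ and $d(F,y)\le2\delta$.

*Step 3: exceptional examples.* This ladder satisfies $|F-y|<\sqrt\delta$ outside a set of at most $2\sqrt\delta P$ examples.

For every set $D$ of at most that size, consider the regular ladders with action below $S_0+1$ and $|F-y|<\sqrt\delta$ outside $D$. Choose one whose action is within $\eta/2$ of the infimum, using only the examples outside $D$, and call its output $F_D$. If there is none, set $F_D=0$. The choice can be made measurably from a countable family, because the pairs (output, action) lie in a separable metric space.

The function $F_D$ is odd, $O(\sqrt P)$-Lipschitz and independent of the examples in $D$. By A2,
$$
\mathbb E\exp\Big(c\sum_{\mu\in D}F_D(x^\mu)^2\Big)\le2^{|D|},
$$
with $c$ independent of $\delta$, $m_*$ and $n_*$. A union bound shows that w.h.p., for all such $D$,
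$$
\sum_{\mu\in D}F_D(x^\mu)^2\lesssim P\sqrt\delta\log(1/\delta).
$$
Take $D$ to be the exceptional set of the ladder from Step 2. Then $F_D$ has action at most $S+\eta$ and total squared error $O(P\sqrt\delta\log(1/\delta))$. This is at most $\eta P$ for small $\delta$. ∎

## Appendix B: Proof of Proposition 5

Constants depend only on $\sigma$, $L$ and $B_0$. Write $\Theta=\Theta(C)$ and $\Delta=C-\mathbb 1$.

The entries of $\Theta-K_2\mathbb 1-\kappa_1^2\Delta$ are bounded by $|\Delta_{\mu\nu}|^3$, so its absolute row sums are at most $\epsilon^3$. Hence $\|\Theta-K_2\mathbb 1\|\lesssim\epsilon$ and $|\Delta t|_6\lesssim\epsilon$. Also, $|t|_2$ and $|z|_2$ equal $1+O(\epsilon)$.

Let $\chi(b)=\min(b^2,b^4)$. Convexity of $u^2/(1+u)$ gives
$$
\frac1n\sum_\mu\chi(h_\mu)\gtrsim\chi(|h|_2).\tag{B1}
$$
For $h\in\mathbb R^n$ let $h_\perp=h-\langle t,h\rangle z$, so that $|h_\perp|_2\le3|h|_2$. Define a norm by
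$$
\|h\|_c^2=\max\big\{\langle t,h\rangle^2+c|h_\perp|_2^2,\ (1-\sqrt\epsilon)|h|_2^2\big\}.
$$
We prove two statements for small $\epsilon$. First, for some $c_1\in(0,\frac12]$ independent of $\epsilon$, and every law $\rho$ with $\psi=\mathbb E_\rho\sigma(Xw)$,
$$
\|\psi\|_{c_1}^2\le2K_2\,\mathrm{KL}(\rho)/n.\tag{B2}
$$
Second, for fixed $c\le\frac12$ and all $h$,
$$
\|\bar\sigma_\ell(h)\|_{c/20}\le\kappa_\ell\|h\|_c.\tag{B3}
$$
By (B2), $\sum_j\pi_j\|\psi_j\|^2\le K_2e_1/n$ in the first layer. By (B3), the triangle inequality and Cauchy–Schwarz, hidden layer $\ell$ multiplies this sum by at most $\kappa_\ell^2e_\ell$. The output multiplies it by at most $e_{L+1}$. This gives (11).

### 1. One Gaussian variable

The ratio $\sigma(u)/u$ is strictly decreasing in $|u|$. So $\sigma(\zeta)^2-K_2\zeta^2$ has mean zero and changes sign once, from positive to negative, as $|\zeta|$ grows. Hence $\mathbb E\varphi(\sigma(\zeta)^2)<\mathbb E\varphi(K_2\zeta^2)$ for strictly convex $\varphi$.

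Taking $\varphi(u)=\cosh(b\sqrt u)$ shows that the left side of (B4) below is positive for $b\ne0$. Taking $\varphi(u)=u^2$ shows that the fourth cumulant of $\sigma(\zeta)$ is negative. Since $\sigma$ is bounded, we obtain
$$
\frac{K_2b^2}2-\log\mathbb Ee^{b\sigma(\zeta)}\gtrsim\chi(b).\tag{B4}
$$

### 2. The first layer

Interpolate the covariance of the pre-activations $h$ linearly from $\mathbb 1$ to $C$. The diagonal stays fixed, so the derivative of $\log\mathbb Ee^{b\cdot\sigma(h)}$ is a tilted average of $\frac12\sum\Delta_{\mu\nu}b_\mu b_\nu\sigma'(h_\mu)\sigma'(h_\nu)$. This is $O(\epsilon|b|^2)$. With (B4) and E1 we get $|\psi|^2\le2(K_2+O(\epsilon))\mathrm{KL}(\rho)$, which controls the second entry of the maximum.

For the first entry, it suffices to prove that for all real $s$,
$$
\mathcal D:=\mathrm{KL}(\rho)-s\,t\cdot\psi+\frac{s^2}2t^\top\Theta t\ \gtrsim\ |\psi-s\Theta t|^2,\tag{B5}
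$$
and then to take $s=\langle t,\psi\rangle/K_2$.

Let $v$ be the optimal drift of E2, with filtration $\mathcal F_\tau$. Set $\zeta_\mu=x^\mu\cdot B_1$ and $b=st$, and define
$$
v^0_\tau=\sum_\mu b_\mu\,\mathbb E[\sigma'(\zeta_\mu)\mid\mathcal F_\tau]\,x^\mu,\qquad v'=v-v^0 .
$$
Itô's formula gives $b\cdot\sigma(\zeta)=\int v^0\cdot dB$. The displacement at input $\mu$ is $x^\mu\cdot\int v=b_\mu Y_\mu+H_\mu+V_\mu$, where
$$
Y_\mu=\int_0^1\mathbb E[\sigma'(\zeta_\mu)\mid\mathcal F_\tau]\,d\tau,\qquad H_\mu=\sum_\nu\Delta_{\mu\nu}b_\nu Y_\nu,\qquad V_\mu=x^\mu\cdot\!\int v'.
$$
The $Y_\mu$ are bounded, and both $Y_\mu$ and $H_\mu$ are even functions of $B$. Put $d_\mu^2=\mathbb E\int(x^\mu\cdot v')^2\ge\mathbb EV_\mu^2$, and
$$
\mathcal R_\mu(U)=\mathbb E[\sigma(\zeta_\mu+U)-\sigma'(\zeta_\mu)U].
$$
The Itô isometry yields
$$
\psi_\mu=s(\Theta t)_\mu+\mathbb E[\sigma'(\zeta_\mu)V_\mu]+\mathcal R_\mu(b_\mu Y_\mu+H_\mu+V_\mu),\tag{B6}
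$$
$$
\mathcal D=\frac12\,\mathbb E\!\int|v'|^2-\sum_\mu b_\mu\mathcal R_\mu(b_\mu Y_\mu+H_\mu+V_\mu).\tag{B7}
$$
Here $\mathbb E\int|v'|^2\ge(1-\epsilon)\sum_\mu d_\mu^2$.

*Without $H$.* Fix $\mu$ and drop the index. Apply the computation behind (B7) to the scalar Brownian motion $x^\mu\cdot B$. By E2, the Donsker–Varadhan formula and (B4),
$$
\tfrac12d^2-b\,\mathcal R(bY+V)\gtrsim\chi(b).
$$
We also have $|b\,\mathcal R(bY+V)|\le\frac14d^2+O(\chi(b))$. For $|b|$ bounded below, this follows from $|\mathcal R(U)|\lesssim\mathbb E|U|$. For small $|b|$, parity gives $\mathbb E[\sigma''(\zeta)Y^2]=0$, so $|\mathcal R(bY+V)|\lesssim|b|^3+(|b|+d)d$, which suffices.

A convex combination of the two resulting lower bounds gives
$$
\tfrac12d^2-b\,\mathcal R(bY+V)\gtrsim d^2+\chi(b).\tag{B8}
$$

*The effect of $H$.* Let $w_\mu=(\mathbb EH_\mu^4)^{1/4}$. The mean of $H_\mu$ is $\kappa_1(\Delta b)_\mu$. Gaussian concentration for $\sum_\nu\Delta_{\mu\nu}b_\nu\sigma'(\zeta_\nu)$, followed by Jensen's inequality, gives
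$$
w_\mu\lesssim|(\Delta b)_\mu|+\Big(\sum_\nu\Delta_{\mu\nu}^2b_\nu^2\Big)^{1/2}.
$$
The rows and columns of $(\Delta_{\mu\nu}^2)$ sum to at most $\epsilon^2$. Hence $|w|_4\lesssim\epsilon|s|$.

The change of $\mathcal R$ caused by $H$ is
$$
\int_0^1\mathbb E\big[(\sigma'(\zeta+bY+V+uH)-\sigma'(\zeta))\,H\big]\,du .
$$
Removing $V$ costs $O(dw)$, and the first-order term of what remains vanishes by parity. So the change is $O(w\min\{1,\ b^2+w^2+d\})$.

Multiply by $|b_\mu|$ and average over $\mu$. Use the first entry of the minimum if $|s|\ge1$, and the second otherwise. By Hölder's inequality the result is $O(\epsilon)(\chi(s)+|d|_2^2)$. For small $\epsilon$, (B1), (B7) and (B8) now give
$$
\mathcal D/n\gtrsim|d|_2^2+\chi(s).
$$
On the other hand, (B6) gives
$$
|\psi_\mu-s(\Theta t)_\mu|\lesssim d_\mu+\min\{|b_\mu|+w_\mu,\ b_\mu^2+w_\mu^2\}.
$$
Its mean square is $O(|d|_2^2+\chi(s))$. This proves (B5), and hence (B2).

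### 3. The later layers

Write $\bar\sigma_\ell(u)/\kappa_\ell=u-\phi(u)$. Concavity and $\bar\sigma_\ell'''(0)<0$ give
$$
0\le\phi'(u)\le\min\{1,O(u^2)\},\qquad u\phi(u)\gtrsim\chi(u),\qquad\phi(u)^2\le u\phi(u).
$$
Let $h'=h-\phi(h)$, $a=\langle t,h\rangle$ and $a'=\langle t,h'\rangle$. By oddness we may assume $a\ge0$. We have $|h'|_2^2\le|h|_2^2-\langle h,\phi(h)\rangle$. It therefore remains to bound $a'^2+\frac c{20}|h'_\perp|_2^2$. Fix a small $a_0>0$, depending on $c$ but not on $\epsilon$.

*Case $|h_\perp|_2\le a\le a_0$.* By (B1) and $|t-z|_6\le\epsilon$, we have $\langle t,\phi(az)\rangle\ge c'a^3$ for a constant $c'>0$. Coordinatewise,
$$
|\phi(h)-\phi(az)|\lesssim a^2z^2|h_\perp|+|h_\perp|^{5/3}.
$$
Hölder's inequality with the sixth moments of $t$ and $z$ gives
$$
a'=a-\langle t,\phi(az)\rangle+O\big(a^2|h_\perp|_2+|h_\perp|_2^{5/3}\big).
$$
In particular $0\le a'\le2a$. Young's inequality then gives
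$$
a'^2\le a^2-c'a^4+\frac c2|h_\perp|_2^2+O_c(a^6).
$$
Moreover $|h'-az|_2\le|h_\perp|_2+O(a^3)$, so $|h'_\perp|_2^2\le10|h_\perp|_2^2+O(a^6)$. For small $a_0$, these bounds give $a'^2+\frac c{20}|h'_\perp|_2^2\le a^2+c|h_\perp|_2^2$.

*Remaining cases.* Since $\langle t,h'_\perp\rangle=0$, we have $a'^2+|h'_\perp|_2^2=(1+O(\epsilon))|h'|_2^2$. Thus
$$
a'^2+\frac c{20}|h'_\perp|_2^2\le(1+O(\epsilon))|h|_2^2-\langle h,\phi(h)\rangle-\frac12|h'_\perp|_2^2 .
$$
If $a>a_0$, then (B1) gives $\langle h,\phi(h)\rangle\gtrsim a_0^2|h|_2^2$. If $|h_\perp|_2>a$, then
$$
|h|_2\le3|h_\perp|_2\le3|h'_\perp|_2+9\langle h,\phi(h)\rangle^{1/2}.
$$
In both cases the subtracted terms are at least a fixed fraction of $|h|_2^2$. For small $\epsilon$ the right side is at most $(1-\sqrt\epsilon)|h|_2^2$. This proves (B3). ∎

## Appendix C: Generalization of ladders

We use the layer-peeling method for Rademacher complexity [16]. Let $\mathcal G_\ell$ be the set of outputs of depth-$\ell$ ladders with $\mathcal M\le1$. For independent random signs $\varepsilon_\mu$, let
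$$
\mathfrak R_\ell=\mathbb E_\varepsilon\sup_{F\in\mathcal G_\ell}\Big|\sum_{\mu\le P}\varepsilon_\mu F(x^\mu)\Big|.
$$
We claim that $\mathfrak R_\ell\lesssim\sqrt P$ for arbitrary unit inputs.

By Cauchy–Schwarz, $\mathcal G_1$ lies in the absolutely convex hull of the functions $\mathbb E_\rho\sigma(w\cdot x)/\sqrt{2\,\mathrm{KL}(\rho)}$. By E1, the supremum is at most a constant times the sub-Gaussian norm, in $w$, of $\xi=\varepsilon\cdot\sigma(Xw)$. Since $\mathbb E_\varepsilon\mathbb E_we^{\xi^2/4P}\le\sqrt2$, this norm has mean $O(\sqrt P)$.

Similarly, $\mathcal G_\ell$ lies in the absolutely convex hull of the functions $\bar\sigma_\ell(\lambda u)/\lambda$ with $u\in\mathcal G_{\ell-1}$ and $\lambda>0$. By concavity, each of these is $\kappa_\ell$ times an average, over $v>0$, of the clipped functions
$$
(u+v)_+-(u-v)_+-v .
$$
By Lemma 1(b), $|u|\lesssim1$, so only bounded $v$ matter. The contraction principle gives $\mathfrak R_\ell\lesssim\mathfrak R_{\ell-1}+\sqrt P$, which proves the claim.

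Ladders with $\mathcal M\le b^2P$ thus have normalized Rademacher complexity $O(b)$. The loss $\min\{1,|F-y|\}$ is bounded and 1-Lipschitz. By symmetrization, contraction and McDiarmid's inequality, its training and test averages are both w.h.p. within $O(b)+o(1)$ of its expectation, uniformly over this class. ∎
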